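\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\title{Reductions from nonuniform to uniform\\ compressed sensing guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A {\em compressed sensing} scheme on $\R^n$ is uniform if one matrix and one decoder work for all signals, and nonuniform if each fixed signal is recovered except with probability $\delta$. The known hierarchy of black-box reductions between $\ell_p/\ell_q$ guarantees preserves uniformity. We give a reduction that creates it. Let $0<s\le 1$ and $k\log(en/k)\le m\le n$. If a nonuniform $\ell_2/\ell_2$ scheme with $m$ measurements and sparsity $4k$ has
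$$\log(1/\delta)\ \ge\ c\, m^{s/2}\,(k\log(en/k))^{1-s/2}$$
for a large enough constant $c$, then with high probability, deleting a small constant fraction of its columns leaves a uniform $\ell_2/\ell_s$ scheme with sparsity $k$. The new decoder calls the old one $O(m\log m)$ times. When $k\ge 2$, $k\log n\le m\le n^{1/20}$ and $\log(1/\delta)\ge\log^2 n$, this threshold is optimal up to a constant factor among reductions that keep a constant fraction of the columns, even if they rescale those columns and decode arbitrarily. For the unmodified matrix the implication is false. The reduction and the lower bound extend to nonuniform $\ell_p/\ell_q$ schemes for all $1\le q\le p\le 2$, where they match up to a logarithmic factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

In {\em compressed sensing} a signal $x\in\R^n$ is observed only through $\Phi x$, where $\Phi$ has $m\ll n$ rows, and a decoder $\cR$ must approximate $x$ about as well as a $k$-sparse vector can. Write $\sigma_k(x)_q=\min_{\|z\|_0\le k}\|x-z\|_q$. The {\em $\ell_p/\ell_q$ guarantee} with sparsity $k$ and constant $C$ is
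\begin{equation}\label{eq:guarantee}
\|x-\cR(\Phi x)\|_p\le C\,k^{\frac1p-\frac1q}\,\sigma_k(x)_q .
\end{equation}
A scheme $(\Phi,\cR)$ is {\em uniform} (``for all'') if \eqref{eq:guarantee} holds for every $x$. A random pair $(\Phi,\cR)$ is {\em nonuniform} (``for each'') with failure probability $\delta$ if, for every fixed $x$, \eqref{eq:guarantee} holds with probability at least $1-\delta$. Any coins of the decoder are regarded as part of the random pair, and decoders are assumed measurable.

Morgan and Nelson \cite{MN16} arranged these guarantees in a hierarchy: an $\ell_p/\ell_q$ scheme yields, as a black box, an $\ell_r/\ell_s$ scheme whenever $p\ge r\ge s$ and $q\ge s$. Their reduction takes uniform schemes to uniform schemes, and nonuniform schemes to nonuniform ones. There are therefore two separate hierarchies. In particular $\ell_2/\ell_2$, which cannot be uniform unless $m=\Omega(n)$ \cite{CDD09}, is not placed above any uniform guarantee. The algorithmic literature is divided in the same way: uniform schemes with sublinear decoding time \cite{GSTV07,PS12,GLPS17} are designed and analyzed separately from nonuniform ones \cite{GLPS12,NS19}.

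The natural bridge is a small failure probability. This regime was introduced by Gilbert, Ngo, Porat, Rudra and Strauss \cite{GNPRS13} and studied further in \cite{LNW18}. For $\ell_2/\ell_2$, the optimal number of measurements is of order $k\log(en/k)+\log(1/\delta)$, as long as this is below a small multiple of $n$ \cite{CDD09,GNPRS13}. One might expect that $\delta=\binom nk^{-O(1)}$ gives uniformity by a union bound. An argument of this kind does turn concentration of $\|\Phi x\|_2$ into the restricted isometry property \cite{BDDW08}. For a general scheme it meets three obstacles. The tail of $x$ has about $n$ degrees of freedom, the head can be arbitrarily large relative to the tail, and a black-box decoder that is correct on a net need not be correct near it. We know of no earlier reduction that takes a general nonuniform scheme to a uniform one. Our main theorem provides such a reduction. Below, $\Phi_J$ is the submatrix of columns indexed by $J$, and logarithms are natural.

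\begin{theorem}\label{thm:main}
Let $0<s\le 1\le q\le p\le 2$, $C\ge 1$ and $0<\gamma<1$. There are constants $c,D$, depending only on $s,C,\gamma$, such that the following holds for all $k\le m\le n$. Let $(\Phi,\cR')$ be a nonuniform $\ell_p/\ell_q$ scheme on $\R^n$ with at most $m$ measurements, sparsity $4k$, constant $C$ and failure probability $\delta>0$. Suppose that either
\begin{enumerate}
\item[(a)] $p=q=2$, $\ m\ge k\log(en/k)$, and $\ \log(1/\delta)\ge c\,m^{s/2}\,(k\log(en/k))^{1-s/2}$; or
\item[(b)] $\log(1/\delta)\ge c\,m^{s/q}\,k^{1-s/q}\log(en/k)$.
\end{enumerate}
Then a randomized preprocessing step produces a set $J$ of at least $(1-\gamma)n$ columns and a deterministic decoder $\cR$ such that, with probability at least $1-3\delta^{1/4}$,
$$\|x-\cR(\Phi_Jx)\|_r\le D\,k^{\frac1r-\frac1s}\,\sigma_k(x)_s\qquad\text{for all }x\in\R^J\text{ and all }s\le r\le p .$$
The decoder $\cR$ makes $O(m\log(2m))$ calls to $\cR'$. Given random access to $\Phi$, its running time is at most $\mathrm{poly}(m)$ times that of $\cR'$.
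\end{theorem}

Time is counted in operations on real numbers. The preprocessing takes expected time $n\cdot\mathrm{poly}(m)$ and never calls $\cR'$. The new matrix is a submatrix of the old one, so it inherits properties such as column sparsity and fast multiplication. If $m$ and the decoding time are $\mathrm{poly}(k,\log n)$, they remain so.

The reduction has three steps, which are analyzed in Section~\ref{sec:main}. First we sample a set $T$ of $O(m)$ columns and delete every column that is not a short combination of them. That few columns are lost is a leverage score argument in the style of \cite{CLMMPS15}. Second, we round $x$ randomly to a sparse lattice vector from a small set that {\em does not depend on $\Phi$}. This is Maurey's empirical method \cite{Pis81}, which was used in \cite{Oli16,LM17} to extend lower bounds on $\|\Phi x\|_2$ from sparse to compressible vectors. To the decoder, the rounding error looks like a short perturbation of the coordinates in $T$. We hide it under Gaussian noise on those coordinates, as in randomized smoothing \cite{CRK19}. Third, we remove the restriction on the size of the head by iterating on the residual, as in CoSaMP \cite{NT09}.

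To return to dimension $n$, take $\gamma=1/2$ and measure the two halves of the signal separately. This doubles the number of measurements, and gives the following corollary.

\begin{corollary}\label{cor:family}
Fix $0<s\le1$ and $C$, and let $a\ge1$. Suppose that for every $\delta$ we have a nonuniform $\ell_2/\ell_2$ scheme on $\R^n$ with sparsity $4k$, constant $C$, failure probability $\delta$, and at most $a\,(k\log(en/k)+\log(1/\delta))$ measurements. Using one of these as a black box, we obtain a uniform $\ell_2/\ell_s$ and $\ell_s/\ell_s$ scheme on $\R^n$ with sparsity $k$ and $m=O(a^{2/(2-s)}k\log(en/k))$ measurements. The decoding time grows by a factor $\mathrm{poly}(m)$.
\end{corollary}

Taking $a=O(1)$ and $s=1$, any $\ell_2/\ell_2$ scheme with the optimal dependence on $\delta$ yields a uniform $\ell_2/\ell_1$ scheme with the optimal number of measurements. In this sense $\ell_2/\ell_2$ does lie above the uniform guarantees.

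\subsection{Optimality}\label{sec:optimality}

For $s=1$, the threshold in (a) is the geometric mean of $m$ and $k\log(en/k)$. It exceeds the union bound prediction as soon as $m\gg k\log(en/k)$. It is nevertheless the right threshold.

\begin{theorem}\label{thm:tight}
Fix $0<\alpha\le1$ and $1\le q\le p\le2$. Let $n$ be large, $k\ge2$, $k\log n\le m\le n^{1/20}$ and $\log^2n\le t\le m$. There is a nonuniform $\ell_p/\ell_q$ scheme $(\Phi,\cR')$ with $O_\alpha(m)$ measurements, sparsity $4k$, constant $O_\alpha(1)$ and failure probability $e^{-t}$, for which the following holds with probability $1-o(1)$. Suppose that some matrix obtained by keeping at least $\alpha n$ columns of $\Phi$, and multiplying them by nonzero scalars, admits a uniform $\ell_r/\ell_s$ decoder with sparsity $k$ and constant $D$, where $0<s\le1$ and $r\ge s$. Then
$$t\ \ge\ c'\,m^{s/q}\,(k\log n)^{1-s/q},$$
where $c'>0$ depends only on $\alpha,s,D$.
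\end{theorem}

In this range of parameters, (a) is therefore optimal up to a constant factor, and (b) up to a factor $O(\log^{s/q}n)$. The bound holds even for decoders that ignore $\cR'$ and have unlimited time. Some restriction on the new matrix is needed in such a statement, since otherwise a reduction could discard $\Phi$ and draw a Gaussian matrix.

The deletion of columns in Theorem~\ref{thm:main} cannot be omitted, even when the scheme is optimal in both its number of measurements and its failure probability.

\begin{theorem}\label{thm:delete}
Let $n$ be large and $k\log n\le m\le n^{1/8}$. There is a nonuniform $\ell_2/\ell_2$ scheme $(\Phi,\cR')$ with $O(m)$ measurements, sparsity $4k$, constant $O(1)$ and failure probability $e^{-m}$, for which the following holds with probability $1-o(1)$. For $0<s\le 1$ and $r\ge s$, every uniform $\ell_r/\ell_s$ decoder for $\Phi$ with sparsity $k$ has constant $\Omega_s\big(n^{1/8}(k/m)^{1/s-1/2}\big)$.
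\end{theorem}

When $m=O(k\log n)$ this constant is $n^{1/8}/\mathrm{poly}(\log n)$. Both theorems are proved in Section~\ref{sec:lower}. We leave open the logarithmic gap for $q<2$, and whether the $\mathrm{poly}(m)$ overhead in decoding time can be made polylogarithmic.

\section{Main result}\label{sec:main}

For $S\subseteq[n]$ we identify $\R^S$ with the vectors supported on $S$, and $v_S$ denotes the restriction of $v$ to $S$. We use the following standard bound several times.

\begin{fact}\label{fact:tail}
For $0<a\le b$ and integers $j\ge0$, $k\ge1$, we have $\sigma_{j+k}(v)_b\le k^{\frac1b-\frac1a}\sigma_j(v)_a$.
\end{fact}

\begin{proof}
Let $\sigma=\sigma_j(v)_a$. Each entry outside the largest $j+k$ has magnitude at most $k^{-1/a}\sigma$. The $b$th powers of these magnitudes therefore sum to at most $(k^{-1/a}\sigma)^{b-a}\sigma^a$.
\end{proof}

For the rest of the section, fix $s,q,p,C,\gamma,k,m,n$ and the scheme $(\Phi,\cR')$ as in Theorem~\ref{thm:main}. Implied constants depend only on $s,C,\gamma$. Let $K\in[k,m]$ be a real parameter, and put
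$$L=\log(en/k),\qquad t=\log(1/\delta),\qquad \theta=k^{\frac1s-\frac1q}K^{-\frac1s},\qquad \zeta=m^{-\frac1q}\sqrt{\min\{t,m\}} .$$
In place of (a) or (b) we assume, for a large constant $c$, that
\begin{equation}\label{eq:hyp}
t\ge cKL\qquad\text{and}\qquad \theta\sqrt K\le\zeta .
\end{equation}
We measure errors in the norm $\|v\|_*=k^{1/q-1/p}\|v\|_p$, which is at least $\|v\|_p$. Call $w\in\R^n$ {\em bad} if $\|w-\cR'(\Phi w)\|_*>C\sigma_{4k}(w)_q$. Each fixed $w$ is bad with probability at most $e^{-t}$.

We begin by choosing the columns. Let $m'=\min\{n,\lceil4m/\gamma\rceil\}$, so that $m\le m'\le5m/\gamma$. For $T\subseteq[n]$ let
$$J(T)=\{i\in[n]:\ \Phi e_i=\Phi_Tv\text{ for some }v\in\R^T\text{ with }\|v\|_2\le1\}.$$

\begin{lemma}\label{lem:columns}
For every $\Phi$ of rank at most $m$, a uniformly random $T$ of size $m'$ has $|J(T)|\ge(1-\gamma)n$ with probability at least $1/2$.
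\end{lemma}

\begin{proof}
Since $T\subseteq J(T)$, we may assume $m'<n$. Let $T'$ have size $m'+1$, and let $P$ be the orthogonal projection of $\R^{T'}$ onto $\ker\Phi_{T'}$. The trace of $I-P$ is at most $m$, so at most $2m$ indices have $P_{ii}<1/2$. If $P_{ii}\ge1/2$, then the kernel vector $Pe_i/P_{ii}$ has $i$th entry $1$, and its other entries have squared norm $1/P_{ii}-1\le1$. Hence $i\in J(T'\setminus\{i\})$.

A uniform $T$ together with a uniform $i\notin T$ can be sampled by choosing $T'=T\cup\{i\}$ first. So $\Pr[i\notin J(T)]\le2m/(m'+1)\le\gamma/2$, and Markov's inequality finishes the proof.
\end{proof}

The preprocessing samples $T$ repeatedly until $J=J(T)$ has at least $(1-\gamma)n$ elements. Let $V=\Phi_T^+\Phi_J$, where $\Phi_T^+$ is the pseudoinverse. Then $\Phi_J=\Phi_TV$, every column of $V$ has Euclidean norm at most $1$, and the decoder can compute $Vx=\Phi_T^+(\Phi_Jx)$ from the measurements.

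Next we construct the net. Call $u$ {\em $A$-admissible} if $\|u\|_*\le A$ and $\eta(u)\le1$, where
$$\eta(u)=k^{\frac1q-\frac1s}\sigma_{3k}(u)_s .$$
By Fact~\ref{fact:tail}, $\sigma_{4k}(u)_q\le\eta(u)$.

\begin{lemma}\label{lem:net}
For each $A\ge1$ there is a set $\cN\subset\R^n$, not depending on $\Phi$ or $T$, with $\log|\cN|=O(K(L+\log A))$ and the following property. For every $A$-admissible $u\in\R^J$ there is $w\in\cN\cap\R^J$ with
$$\|u-w\|_q\le32,\qquad\|u-w\|_*\le32,\qquad\|V(u-w)\|_2\le4\zeta .$$
\end{lemma}

\begin{proof}
Let $\cN=\{w\in\theta\Z^n:\|w\|_0\le16K,\ \|w\|_*\le A+32\}$. Put $\nu_i=\min\{1,|u_i|/\theta\}$. Bounding $\nu_i$ by $1$ on the largest $3k$ entries, and by $(|u_i|/\theta)^s$ on the others, gives
$$\sum_i\nu_i\le3k+\theta^{-s}k^{1-s/q}=3k+K\le4K .$$
Round each $u_i$ independently to one of the two adjacent multiples $w_i$ of $\theta$, so that $\E w_i=u_i$. Then $\Pr[w_i\ne0]=\nu_i$, $\E|u_i-w_i|\le2\theta\nu_i$ and $\E(u_i-w_i)^2\le\theta^2\nu_i$. Since the columns of $V$ have norm at most $1$, independence gives $\E\|V(u-w)\|_2^2\le4K\theta^2$. By Markov's inequality, some outcome satisfies all three of
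$$\|w\|_0\le16K,\qquad\|u-w\|_1\le32K\theta,\qquad\|V(u-w)\|_2\le4\theta\sqrt K\le4\zeta .$$
Also $\|u-w\|_\infty\le\theta$. So for $\beta\in\{p,q\}$,
$$\|u-w\|_\beta\le32\,\theta K^{\frac1\beta}=32\,k^{\frac1\beta-\frac1q}(k/K)^{\frac1s-\frac1\beta}\le32\,k^{\frac1\beta-\frac1q}.$$
This gives the two remaining bounds, and shows that $w\in\cN$.

To count $\cN$, let $K'=\min\{n,\lfloor16K\rfloor\}\ge K$. There are at most $e^{K'L}$ subsets of $[n]$ of size $K'$. By H\"older's inequality each $w\in\cN$ has
$$\|w/\theta\|_1\le16K\,k^{-1/q}\|w\|_*/\theta\le W:=16K(A+32)(n/k)^{1/s}.$$
Finally, at most $(2e(1+W/K'))^{K'}$ points of $\Z^{K'}$ have $\ell_1$ norm at most $W$.
\end{proof}

The next lemma gives a uniform decoder at a single scale. The point is that its error $B$ is smaller than the radius $A$ on which it works.

\begin{lemma}\label{lem:onescale}
Let $B=1200\,C/\gamma$ and $A=6B$. The preprocessing can produce a deterministic map $\cD:\R^T\to\R^J$, computed with $O(1+m/t)$ calls to $\cR'$, such that with probability at least $1-3e^{-t/4}$,
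\begin{equation}\label{eq:onescale}
\|\cD(a)-u\|_*\le B\quad\text{for all $A$-admissible }u\in\R^J\text{ and all $a$ with }\|a-Vu\|_2\le\zeta .
\end{equation}
\end{lemma}

\begin{proof}
Take $\cN$ from Lemma~\ref{lem:net}. For large $c$ we have $|\cN|\le e^{t/4}$ and $t\ge34$. Let $g\in\R^T$ have independent $N(0,\lambda^2)$ entries, where $\lambda=12m^{-1/q}$.

{\em The union bound.} Fix $w\in\cN$. If $T$ were uniform, then $w+g$ would be independent of $(\Phi,\cR')$, and so would be bad with probability at most $e^{-t}$. By Lemma~\ref{lem:columns}, the rejection sampling of $T$ at most doubles this probability. By Markov's inequality and a union bound, with probability at least $1-2e^{-t/4}$ over $(\Phi,\cR',T)$,
\begin{equation}\label{eq:good}
\Pr_g[w+g\text{ is bad}]\le e^{-t/2}\quad\text{for every }w\in\cN .
\end{equation}
Fix such a triple.

{\em Hiding a shift.} Let $h\in\R^T$ have $\|h\|_2\le6\zeta$. The density of $g+h$ with respect to $g$ has second moment $\exp(\|h\|_2^2/\lambda^2)\le e^{t/4}$. By Cauchy--Schwarz and \eqref{eq:good},
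$$\Pr_g[w+h+g\text{ is bad}]\le e^{-t/4}\,e^{t/8}=e^{-t/8}.$$
Conditioning on the event $\|g\|_2\le2\lambda\sqrt{m'}$, which has probability at least $3/4$, raises this bound to at most $2e^{-t/8}$.

{\em Fixing the noise.} The preprocessing draws $R$ independent copies $g_1,\dots,g_R$ of the conditioned vector. Let $\Lambda=(\zeta/\sqrt{m'})\Z^T$. Consider the pairs $(w,\bar a)$ with $w\in\cN\cap\R^J$, $\bar a\in\Lambda$ and $\|\bar a-Vw\|_2\le6\zeta$. Comparing volumes, there are at most $27^{m'}|\cN|$ of them. For one pair, the probability that at least half of the vectors
\begin{equation}\label{eq:fake}
w_j=w+(\bar a-Vw)+g_j,\qquad j=1,\dots,R,
\end{equation}
are bad is at most $2^R(2e^{-t/8})^{R/2}\le e^{-tR/32}$. So for some $R=O(1+m/t)$, with probability at least $1-e^{-t}$, every pair has a strict majority of $w_j$ that are not bad. Assume this holds.

{\em The map.} Given $a$, let $\bar a$ be a nearest point of $\Lambda$, so that $\|a-\bar a\|_2\le\zeta/2$. Let $o_j$ be the restriction of $\cR'(\Phi_T(\bar a+g_j))$ to $J$. For each $j$, compute the least radius of a $\|\cdot\|_*$-ball centered at $o_j$ that contains a strict majority of $o_1,\dots,o_R$. Let $\cD(a)$ be an $o_j$ for which this radius is smallest.

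Now let $u$ and $a$ be as in \eqref{eq:onescale}, and take $w$ from Lemma~\ref{lem:net}. Then $\|\bar a-Vw\|_2\le6\zeta$, so $(w,\bar a)$ is one of the pairs above. Since $\Phi w=\Phi_TVw$, the vectors in \eqref{eq:fake} satisfy
$$\Phi w_j=\Phi_T(\bar a+g_j).$$
Thus the $j$th call is a call on the measurements of $w_j$. The vector $w_j-w$ is supported on $T$ and has Euclidean norm at most $30m^{-1/q}\sqrt{m'}$. For $\beta\in\{p,q\}\subset[1,2]$ this gives
$$\|w_j-w\|_\beta\le30\,m^{-\frac1q}(m')^{\frac1\beta}\le(150/\gamma)\,m^{\frac1\beta-\frac1q}\le(150/\gamma)\,k^{\frac1\beta-\frac1q}.$$
Hence $\|w_j-u\|_q$ and $\|w_j-u\|_*$ are at most $182/\gamma$, and $\sigma_{4k}(w_j)_q\le183/\gamma$. If $w_j$ is not bad, it follows that $\|o_j-u\|_*\le365\,C/\gamma\le B/3$. This holds for a strict majority of $j$. So the smallest radius is at most $2B/3$, and the chosen ball contains a point within $B/3$ of $u$.
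\end{proof}

It remains to handle signals of any size. We state the result with the exact number of calls, and with a bound for stopping early.

\begin{theorem}\label{thm:main-thm}
Assume \eqref{eq:hyp}. With probability at least $1-3\delta^{1/4}$ the following holds for all $x\in\R^J$. There is a deterministic procedure, running in phases of $O((1+m/t)\log(2m))$ calls to $\cR'$ each, whose $2k$-sparse estimate $z$ after $j\ge 1$ phases satisfies
$$\|x-z\|_p\le12A\,k^{\frac1p-\frac1s}\sigma_k(x)_s+2^{-j}\|x\|_\infty .$$
For $j\ge2k+1$ the last term can be omitted. The procedure sees only $\Phi_Jx$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:onescale}. We first note that every $u\in\R^J$ satisfies
\begin{equation}\label{eq:nsp}
\|u\|_*\le A\max\{\eta(u),\ \|Vu\|_2/\zeta\}.
\end{equation}
Otherwise, rescale $u$ so that $\|u\|_*=A$. Then $u$ is $A$-admissible and $\|Vu\|_2\le\zeta$. So $\cD(0)$ is within $B$ of both $u$ and $0$, which contradicts $A=6B$.

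Fix $x$. Let $x^0$ consist of its largest $2k$ entries, and let $\eta=k^{1/q-1/s}\sigma_k(x)_s$. Every $2k$-sparse $z$ has $\eta(x-z)\le\eta$. By Fact~\ref{fact:tail},
$$\|x-x^0\|_*\le\eta\qquad\text{and}\qquad\|x-x^0\|_1\le k^{1-1/q}\eta .$$

{\em A round} with parameter $\rho>0$ takes a $2k$-sparse $z$ and computes
$$v=z+\rho\,\cD\big((Vx-Vz)/\rho\big).$$
Let $z'$ consist of the largest $2k$ entries of $v$. The round replaces $z$ by $z'$ if $\|z'-z\|_*\le2A\rho$, and otherwise keeps $z$.

Suppose that $\rho\ge\eta$ and $\|x-z\|_*\le A\rho$. Then $(x-z)/\rho$ is $A$-admissible, so $\|x-v\|_*\le B\rho$. Therefore
\begin{align*}
\|x-z'\|_*&\le\|x-v\|_*+\|v-z'\|_*&&\text{(triangle inequality)}\\
&\le\|x-v\|_*+\|v-x^0\|_*&&\text{(definition of $z'$)}\\
&\le2B\rho+\eta\ \le\ A\rho/2 .
\end{align*}
In particular $\|z'-z\|_*\le2A\rho$, so $z'$ is accepted.

{\em A phase} starts from the support $S$ of the current estimate, which is initially empty. It chooses $z\in\R^S$ to minimize $\|Vx-Vz\|_2$, and sets $\rho_0=\|Vx-Vz\|_2/\zeta$. If $\rho_0>0$, it runs $Q=\lceil\log_2(4Am^2)\rceil$ rounds, with parameters $\rho_i=2^{-i}\rho_0$ for $0\le i<Q$.

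We claim that the phase ends with
\begin{equation}\label{eq:phase}
\|x-z\|_*\le A2^{-Q}\rho_0+5A\eta .
\end{equation}
By \eqref{eq:nsp}, the error before the first round is at most $A\max\{\eta,\rho_0\}$. This settles the case $\rho_0=0$. As long as $\rho_i\ge\eta$, round $i$ takes the error from at most $A\rho_i$ to at most $A\rho_i/2$. If some round has $\rho_i<\eta$, then the error before the first such round is at most $A\eta$. By the acceptance rule, that round and all later ones together move $z$ by at most $4A\rho_i\le4A\eta$. This proves \eqref{eq:phase}.

Let $\mu$ be the largest magnitude of an entry of $x^0$ outside $S$, or $0$ if there is none. Comparing the least squares solution with $x_S$, and using $\zeta\ge1/m$,
$$\rho_0\le m\,\|x-x_S\|_1\le m\,(2k\mu+k\eta)\le2m^2(\mu+\eta).$$
So by \eqref{eq:phase} the phase ends with $\|x-z\|_*\le\mu/2+6A\eta$. The value $\mu'$ of $\mu$ for the next phase is at most $\|x-z\|_\infty\le\|x-z\|_*$, and thus
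$$\mu'\le\mu/2+6A\eta .$$
Initially $\mu=\|x\|_\infty$, so after $j$ phases $\|x-z\|_*\le12A\eta+2^{-j}\|x\|_\infty$. Moreover, $\mu$ decreases strictly while it exceeds $12A\eta$, and once it is at most $12A\eta$ it stays so. It takes at most $2k$ nonzero values. Hence $\mu\le12A\eta$ after $2k$ phases, and every later phase ends with $\|x-z\|_*\le12A\eta$. Multiplying by $k^{1/p-1/q}\le1$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a) take $K=k^{1-s/2}(m/L)^{s/2}$. Then $\theta=\sqrt{L/m}$ and $kL\le KL\le m$. In case (b) take $K=k^{1-s/q}m^{s/q}$. Then $\theta=m^{-1/q}$ and $k\le K\le m$. In both cases the hypothesis says that $t\ge cKL$, and $\theta\sqrt K\le\zeta$ follows.

Let $\cR$ run $2k+1$ phases. Since $k\le t$ and $k\le m$, this takes $O(m\log(2m))$ calls. The remaining work consists of manipulating the outputs of these calls, and of linear algebra on $O(m)$ columns of $\Phi$ at a time. Finally, $x^0-z$ is $4k$-sparse, so for $s\le r\le p$, H\"older's inequality and Fact~\ref{fact:tail} give
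$$\|x-z\|_r\lesssim(4k)^{\frac1r-\frac1p}\|x^0-z\|_p+\sigma_{2k}(x)_r\lesssim k^{\frac1r-\frac1s}\sigma_k(x)_s .\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:family}]
Take $t=c_1a^{s/(2-s)}kL$ and $m=\lceil2at\rceil$. If $m>n$, use the identity matrix. Otherwise (a) holds when the constant $c_1$ is large enough. Apply Theorem~\ref{thm:main} with $\gamma=1/2$, and use $\Phi_J$ on each half of the signal. Neither half has a larger value of $\sigma_k(\cdot)_s$ than the whole.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A uniform decoder must map $0$ to $0$. So if a matrix admits a uniform $\ell_r/\ell_s$ decoder with sparsity $k$ and constant $D$, then
\begin{equation}\label{eq:kernel}
\|x\|_r\le D\,k^{\frac1r-\frac1s}\sigma_k(x)_s\quad\text{for every $x$ in its kernel}.
\end{equation}
We construct nonuniform schemes whose kernels violate \eqref{eq:kernel}. A {\em Gaussian matrix} with $M$ rows has independent $N(0,1/M)$ entries. We use three standard facts.

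\begin{fact}[\cite{DS01}]\label{fact:gauss}
Let $G$ be a Gaussian matrix with $M$ rows, and let $E$ be a fixed subspace of dimension at most $M/16$. Except with probability $2e^{-M/32}$, we have $\frac12\|v\|_2\le\|Gv\|_2\le2\|v\|_2$ for all $v\in E$.
\end{fact}

When these inequalities hold on a set, we say that the matrix {\em preserves} that set.

\begin{fact}\label{fact:chernoff}
If $X$ is a sum of independent $[0,1]$-valued variables and $\E X\le1$, then $\Pr[X\ge u]\le e^{2-u}$.
\end{fact}

\begin{proof}
We have $\E e^X\le e^{(e-1)\E X}\le e^2$.
\end{proof}

\begin{fact}\label{fact:ls}
Let $\cM$ be a finite union of subspaces, and suppose that $\|\Psi v\|_2\ge\|v\|_2/4$ on $\cM-\cM$. Let $y=\Psi z+e$ with $z\in\cM$, and let $\hat z$ minimize $\|y-\Psi\hat z\|_2$ over $\cM$. Then
$$\|\hat z-z\|_2\le8\sup_{0\ne v\in\cM-\cM}\frac{\langle e,\Psi v\rangle}{\|\Psi v\|_2}\le8\|e\|_2 .$$
\end{fact}

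\begin{proof}
For $v=\hat z-z$, minimality gives $\|e-\Psi v\|_2^2\le\|e\|_2^2$, that is, $\|\Psi v\|_2^2\le2\langle e,\Psi v\rangle$.
\end{proof}

The first construction lengthens a few random columns. A fixed signal is very unlikely to have many significant tail entries there, but a signal chosen after $\Phi$ can.

\begin{proof}[Proof of Theorem~\ref{thm:delete}]
Mark each coordinate independently with probability $n^{-1/2}$. Let $\Gamma$ be diagonal, with entry $n^{1/8}$ at the marked coordinates and $1$ elsewhere. Let $\Phi=G\Gamma$, where $G$ is Gaussian with $M=O(m)$ rows.

Fix $x$, let $w$ be $x$ with its largest $4k$ entries removed, and let $\sigma=\|w\|_2$. Call $i$ {\em heavy} if $w_i^2>\sigma^2/(mn^{1/4})$. There are at most $n^{3/8}$ heavy coordinates. So the probability that $j=\lceil16m/\log n\rceil$ of them are marked is at most $n^{-j/8}\le e^{-2m}$. By Fact~\ref{fact:chernoff}, the marked coordinates that are not heavy satisfy $\sum n^{1/4}w_i^2\le4\sigma^2$, except with probability $e^{2-4m}$. Outside these events, $\sigma_{4k+j}(\Gamma x)_2\le\sqrt5\,\sigma$.

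We have $(4k+j)\log n=O(m)$. So for a suitable $M=O(m)$, except with probability $e^{-2m}$, the matrix $G$ preserves all $2(4k+j)$-sparse vectors, as well as $\Gamma x$ with its largest $4k+j$ entries removed. By Fact~\ref{fact:ls}, least squares over $(4k+j)$-sparse vectors recovers $\Gamma x$ to error $O(\sigma)$. Applying the contraction $\Gamma^{-1}$ recovers $x$ to error $O(\sigma)$.

With probability $1-o(1)$ there are at least $16M$ marked and $k$ unmarked coordinates. Let $v$ be the indicator of the first $k$ unmarked ones, and let $S$ be the first $16M$ marked ones. By Fact~\ref{fact:gauss}, with probability $1-o(1)$ we have $\|Gv\|_2\le2\sqrt k$, and all $M$ singular values of $G_S$ are at least $1$. So $\Phi v=\Phi u$ for some $u\in\R^S$ with $\|u\|_2\le2\sqrt k\,n^{-1/8}$. The kernel vector $x=v-u$ has $\|x\|_r\ge k^{1/r}$ and $\sigma_k(x)_s\le(16M)^{1/s-1/2}\|u\|_2$. Now apply \eqref{eq:kernel}.
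\end{proof}

For Theorem~\ref{thm:tight} the defect has to survive the deletion of most columns. We therefore make every column one of a group of near duplicates. Implied constants may now depend on $\alpha$, and in the analysis of the kernel also on $s$. Put
$$K=\frac t{\log n},\qquad\tau=\frac t{k\log n},\qquad\mu=\frac m{k\log n},\qquad\eps=\mu^{-1/q}\sqrt{\frac{1+\tau}2}.$$
The assumptions give $K\ge\log n$ and $\mu\ge\max\{1,\tau\}$, and so $\eps\le1$.

Split $[n]$ into {\em groups} of size $b=\lceil12/\alpha\rceil$. We may assume that $b$ divides $n$: otherwise halve $\alpha$, round $n$ up, and discard the extra columns at the end. Let $\Pi$ replace each entry of a vector by the average over its group, and let
$$\Gamma=\Pi+\eps(I-\Pi).$$
Then $\Gamma$ acts on each group separately, $\|\Gamma\|=1$ and $\|\Gamma^{-1}\|=1/\eps$.

Assign the groups independently and uniformly to $N=\lceil\sqrt n\rceil$ {\em clusters}. Let $d=\lceil c_2t\rceil$, and let $g_1,\dots,g_n$ be independent $N(0,I_d)$ vectors. The matrix $H$ has one block of $d$ rows for each cluster. Its $i$th column is $g_i/\sqrt d$ in the block of the cluster containing $i$, and zero elsewhere. Finally let $G_1,G_2$ be independent Gaussian matrices with $M=\lceil c_2m\rceil$ rows, where $c_2$ is a large constant, and set
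$$\Phi=\begin{pmatrix}G_1\\G_2\end{pmatrix}H\,\Gamma .$$

\begin{lemma}\label{lem:decode}
There is a decoder that makes $\Phi$ a nonuniform $\ell_p/\ell_q$ scheme with sparsity $4k$, constant $O(1)$ and failure probability $e^{-t}$.
\end{lemma}

\begin{proof}
Fix $x$ and let $z=\Gamma x$. Put $k_1=4k+\lceil m/\log n\rceil$, $\sigma=\sigma_{k_1}(x)_2$ and $\eta=k^{1/2-1/q}\sigma_{4k}(x)_q$. By Fact~\ref{fact:tail}, $\sigma\le\mu^{1/2-1/q}\eta$, and hence
\begin{equation}\label{eq:target}
\sigma\sqrt{(t+k\log n)/m}\le\sqrt2\,\eps\eta .
\end{equation}
Let $z^0$ be the restriction of $z$ to the groups that contain one of the largest $k_1$ entries of $x$. Then $\|z-z^0\|_2\le\sigma$. Call a group {\em heavy} if it is one of these, or if $z$ has squared norm more than $\sigma^2/m^2$ on it. There are at most $5m^2$ heavy groups. Write $z=z^h+z^l$, where $z^h$ is the restriction to the heavy groups.

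Let $K_1=\lceil10K\rceil$. Call a vector {\em spread} if the number of groups meeting its support exceeds the number of clusters meeting its support by at most $K_1$. Restrictions of spread vectors are spread. Each of the following events fails with probability at most $e^{-2t}$.
\begin{enumerate}
\item The vector $z^h$ is spread. Indeed, assign the heavy groups one at a time. The probability that $K_1$ of them land in clusters already holding a heavy group is at most $(25m^4/N)^{K_1}\le n^{-K_1/4}$.
\item On every cluster, $z^l$ has squared norm at most $4t\sigma^2/m^2$. This follows from Fact~\ref{fact:chernoff}, since $m^2\le N$, and a union bound over the clusters.
\item The matrix $H$ preserves all differences of two spread vectors, and the restriction of $z^l$ to each cluster. Such a difference meets at most $2K_1+2$ groups in each cluster, and different clusters use different rows. So it suffices to apply Fact~\ref{fact:gauss} to $e^{O(t)}$ subspaces of dimension $O(K)$.
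\end{enumerate}
Condition on $H$ and on the clusters, and assume these events. Then $\|H(z-z^0)\|_2\le4\sigma$.

{\em First stage.} Let $z^1$ be the least squares fit to $G_1Hz$ among the spread vectors meeting at most $k_1$ groups. These form a union of $e^{O(m)}$ subspaces of dimension $O(m)$, and $z^0$ is one of them. By Facts~\ref{fact:gauss} and~\ref{fact:ls}, except with probability $e^{-2t}$ we have $\|z^1-z^0\|_2\lesssim\sigma$, and so $\|H(z-z^1)\|_2\lesssim\sigma$. Condition on $G_1$ and assume this.

{\em Second stage.} Let $I\subset[n]$ be a union of $10k$ clusters, and let $\cM_I$ be the set of spread vectors supported on $I$. Each of these meets at most $10k+K_1$ groups. So $\cM_I-\cM_I$ is a union of $e^{O(t+k\log n)}$ subspaces of dimension $O(k+K)$. The decoder can compute
$$G_2H\big(z-z^1_{I^c}\big)=G_2Hz^h_I+G_2Hz^l_I+G_2H(z-z^1)_{I^c},$$
and we have $z^h_I\in\cM_I$. Let $\hat z^I$ be the least squares fit to this vector over $\cM_I$.

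By Fact~\ref{fact:gauss}, except with probability $e^{-2t}$, the matrix $G_2$ preserves $H(\cM_I-\cM_I)$ and $Hz^l_I$ for all $I$. The second term on the right then has norm $O(\|z^l_I\|_2)$, where $\|z^l_I\|_2^2\le40kt\sigma^2/m^2\le40t\sigma^2/m$.

The third term involves only the columns of $G_2$ that belong to clusters outside $I$. It is therefore independent of $G_2H_I$, and has distribution $N(0,\beta^2I_M/M)$ with $\beta\le\|H(z-z^1)\|_2\lesssim\sigma$. Apply the $\chi^2$ tail bound to its projection onto each of the subspaces that make up $G_2H(\cM_I-\cM_I)$, and take a union bound over these subspaces and over $I$. Except with probability $e^{-2t}$, all of these projections have norm $O(\sigma\sqrt{(t+k\log n)/m})$.

Fact~\ref{fact:ls} and \eqref{eq:target} now give $\|\hat z^I-z_I\|_2\lesssim\eps\eta$. So $\hat x^I=\Gamma^{-1}\hat z^I$ satisfies $\|\hat x^I-x_I\|_2\lesssim\eta$ for every $I$.

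{\em Output.} Return a $5k$-sparse $\hat x$ that minimizes $\max_I\|\hat x_I-\hat x^I\|_2$. Let $x^0$ consist of the largest $5k$ entries of $x$. By Fact~\ref{fact:tail}, $\|x-x^0\|_2\le\eta$, so $x^0$ attains the value $O(\eta)$. Taking an $I$ that contains the supports of both $\hat x$ and $x^0$ gives $\|\hat x-x^0\|_2\lesssim\eta$. Hence
$$\|x-\hat x\|_p\le(10k)^{\frac1p-\frac12}\|\hat x-x^0\|_2+\sigma_{5k}(x)_p\lesssim k^{\frac1p-\frac1q}\sigma_{4k}(x)_q .$$
The total failure probability is at most $6e^{-2t}\le e^{-t}$.
\end{proof}

Within a group, the difference of two columns of $H\Gamma$ has norm only about $\eps$. We cancel a sum of such differences using other columns of the same cluster. For a full Gaussian matrix, the cost of doing so is given by the quotient property (see \cite{Woj10,SY10}). The next proof establishes a version that survives the deletion of columns.

\begin{lemma}\label{lem:kernel}
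With probability $1-o(1)$ the following holds for all $J\subseteq[n]$ with $|J|\ge\alpha n$, all nonzero scalars $(\lambda_i)_{i\in J}$, and all $0<s\le1$. The kernel of $\Phi_J\,\mathrm{diag}(\lambda)$ contains a vector $x$ that has at least $k/2$ entries of magnitude at least $1$, and satisfies
$$\sigma_k(x)_s\lesssim\eps\sqrt k\,K^{\frac1s-\frac12}.$$
\end{lemma}

\begin{proof}
The nonzero block of the $i$th column of $H\Gamma$ is $\xi_i/\sqrt d$, where $\xi_i=\bar g+\eps(g_i-\bar g)$ and $\bar g$ is the average of the $g_j$ over the group of $i$. Each $\xi_i$ has distribution $N(0,\kappa^2I_d)$, for a fixed $\kappa$ with $1/b\le\kappa^2\le1$. For $F\subset\R^d$ write $\|u\|_F=\sup_{f\in F}|\langle f,u\rangle|$, and let $n_0=\lceil n^{1/5}\rceil$.

With probability $1-o(1)$, the following three statements hold.
\begin{enumerate}
\item Every cluster contains $\Omega(\sqrt n)$ groups.
\item All $g_i$ and $\xi_i$ have Euclidean norm at most $2\sqrt d$.
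\item For every cluster and every set $U=\{u:\|u\|_F\le a\}$ with $|F|\le n_0$, the fraction of coordinates $i$ of the cluster with $\xi_i\in U$ is within $\alpha/12$ of $\Pr[\xi_1\in U]$. The same is true for the $g_i$.
\end{enumerate}
The first two follow from standard tail bounds, using $d\ge\log^2n$. For the third, fix a cluster and a position within a group. The vectors at that position are $\Omega(\sqrt n)$ independent samples. Each $U$ is an intersection of at most $2n_0$ halfspaces, so these sets cut out $\exp(O(dn_0\log n))=\exp(o(\sqrt n))$ subsets of any $n$ points. The Vapnik--Chervonenkis inequality \cite{VC71} bounds the failure probability by $\exp(-\Omega(\sqrt n))$. Take a union bound over clusters and positions, and average over the positions.

Now fix $J$ and $\lambda$. Choose a cluster in which $J$ has density at least $\alpha$. Split the part of $J$ in this cluster at the median of $|\lambda_i|$, into sets $J_0$ and $J_1$ of density at least $\alpha/3$ each. Multiplying all $\lambda_i$ by a common factor does not change the kernel. So we may assume that $|\lambda_i|\le1$ on $J_0$ and $|\lambda_i|\ge1$ on $J_1$.

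{\em Representations in $\ell_1$.} Let $P=\{f:|\langle f,\xi_i\rangle|\le1\text{ for all }i\in J_1\}$. By linear programming duality, $\|u\|_P$ is the least $\ell_1$ norm of a $w\in\R^{J_1}$ with $\sum_iw_i\xi_i=u$.

Let $F\subseteq P$ have at most $n_0$ elements. Statement 3 gives $\Pr[\|\xi_1\|_F\le1]\ge\alpha/4$. In particular $\|f\|_2=O(1)$ for each $f\in F$, so $\|\cdot\|_F$ is $O(1)$-Lipschitz. Gaussian concentration then gives
\begin{equation}\label{eq:width}
\E\|g\|_F=O(1)\qquad\text{for }g\sim N(0,I_d).
\end{equation}
Sudakov's inequality \cite[Section 7.4]{Ver18} states that $\E\|g\|_F=\Omega(\rho\sqrt{\log|F|})$ if $F$ is $\rho$-separated in the Euclidean norm. So for some $\rho=O(1/\sqrt{\log n})$, the set $P$ has no $\rho$-separated subset of size $n_0$. From now on let $F$ be a maximal $\rho$-separated subset of $P$. Then $|F|<n_0$, \eqref{eq:width} holds, and
$$\|u\|_P\le\tn{u}:=\|u\|_F+\rho\|u\|_2\qquad\text{for all }u\in\R^d .$$

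Suppose that $Y_1,\dots,Y_j$ are independent, have mean zero, and always satisfy $\|Y_i\|_F=O(1)$ and $\|Y_i\|_2=O(\sqrt d)$. By Hoeffding's inequality and $K\ge\log n$,
\begin{equation}\label{eq:type}
\E\,\tn{Y_1+\dots+Y_j}\lesssim\sqrt{j\log n}+\rho\sqrt{jd}\lesssim\sqrt{jK}.
\end{equation}

{\em Representations in $\ell_s$.} Given $u\ne0$, write $u=\sum_{i\in J_1}w_i\xi_i$ with $\|w\|_1\le\tn{u}$. Average $j$ independent samples, each equal to $\|w\|_1\mathrm{sign}(w_i)\xi_i$ with probability $|w_i|/\|w\|_1$. Since $\|\xi_i\|_F\le1$ on $J_1$, \eqref{eq:type} applies to the centered samples divided by $\|w\|_1$. So for some $j=O(K)$ there is a $j$-sparse $w'\in\R^{J_1}$ with
$$\|w'\|_1\le\tn{u}\qquad\text{and}\qquad\tn{u-\textstyle\sum_iw'_i\xi_i}\le\tn{u}/2 .$$
Note that $\|w'\|_s\le j^{1/s-1}\tn{u}$. Repeating this on the remainder, and summing the $s$th powers, we obtain $w\in\R^{J_1}$ with
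\begin{equation}\label{eq:quotient}
\sum_iw_i\xi_i=u\qquad\text{and}\qquad\|w\|_s\lesssim K^{\frac1s-1}\tn{u} .
\end{equation}

{\em The kernel vector.} By \eqref{eq:width} and Markov's inequality, $\Pr[\|g\|_F>a]\le\alpha/12$ for some $a=O(1)$. By statement 3, the $i\in J_0$ with $\|g_i\|_F\le a$ have density at least $\alpha/6$ in the cluster. Pair them up within their groups. This leaves at most one unpaired in each group, a density of at most $1/b\le\alpha/12$. So there are $\Omega(\sqrt n)$ disjoint pairs $(i,i')$.

Take $\lfloor k/2\rfloor$ of the pairs, and let $v=\sum\pm(e_i-e_{i'})$. Then
$$u:=\sum_iv_i\xi_i=\eps\sum\pm(g_i-g_{i'}).$$
By \eqref{eq:type}, the signs can be chosen so that $\tn{u}\lesssim\eps\sqrt{kK}$. Take $w$ from \eqref{eq:quotient}. Then $H\Gamma(v-w)=0$, so $x_i=(v_i-w_i)/\lambda_i$ defines a vector in the required kernel. It has between $k/2$ and $k$ nonzero entries on $J_0$, all of magnitude at least $1$. On $J_1$ it has $|x_i|\le|w_i|$. Hence $\sigma_k(x)_s\le\|w\|_s\lesssim\eps\sqrt k\,K^{1/s-1/2}$.
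\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Use the scheme of Lemma~\ref{lem:decode}. The vector of Lemma~\ref{lem:kernel} has $\|x\|_r\ge2^{-1/s}k^{1/r}$. So \eqref{eq:kernel} gives $1\lesssim D\eps(K/k)^{1/s-1/2}$, that is,
$$\mu^{1/q}\lesssim D\,\sqrt{1+\tau}\;\tau^{\frac1s-\frac12}.$$
Since $\mu\ge1$, this forces $\tau=\Omega(1)$, with a constant depending on $\alpha,s,D$. The right side is then $O(\tau^{1/s})$, and so $\tau=\Omega(\mu^{s/q})$. Multiplying by $k\log n$ gives the theorem.
\end{proof}

\end{document}
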